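\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\title{Knowledge Divergence and the Equilibrium Value of Zero-Sum Debate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Young (2026) showed that pooling the representation subspaces of two models raises the constitutional score by $\Delta=\sqrt{(K_A^*)^2+\eta^2}-K_A^*$, and called this the debate advantage on the assumption that debate achieves the pooling. We remove that assumption. We give an explicit zero-sum game in which every equilibrium realizes $\Delta$. If the nonzero principal angles are at least $\theta$, every $\eps$-equilibrium realizes, in expectation, at least
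\[
\sqrt{(K_A^*)^2+\eta^2\tanh^2\!\Big(\frac{\theta}{\pi}\log\frac1\eps\Big)}-K_A^*-o(1).
\]
This closed form is asymptotically the best guarantee of any zero-sum protocol with bounded payoffs, whatever its number of rounds. For subspaces of dimension at most $k$, we also determine the minimax loss in squared score up to absolute constants: it is $\eps\min(k,1/\eps)^{1-2\theta/\pi}$. Guarantees of the same kind hold for short transcripts, many debaters, and nonlinear constitutions.
\end{abstract}

\section{Introduction}

Debate \citep{irving2018} aims to make oversight scale by letting two models compete in front of a judge. It costs more than single-model methods such as reinforcement learning from AI feedback (RLAIF) \citep{bai2022}, so one wants to know what the second model adds. \citet{young2026} gave a geometric answer. Each model is a subspace, the constitution is a linear functional, and debate is identified with optimization over the sum of the two subspaces. The main theorem of that paper computes the resulting advantage from the better single-model score $K_A^*$ and a private information value $\eta$.

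That identification is an assumption about equilibrium play, and it can fail. \citet{young2026} illustrates it on particular instances, gives a two-action game in which competition destroys the advantage, and lists the gap between theoretical and realized advantage among the limitations. \citet{chen2025} show that competitive debate with unverifiable messages has uninformative equilibria. In the complexity-theoretic line \citep{browncohen2024}, \citet{li2026} make honesty a dominant strategy for checking recursively decomposable claims, but do not address pooling knowledge that neither debater holds alone.

We ask how much of the advantage a zero-sum game can guarantee. Trained models play equilibria only approximately, so we allow an equilibrium error $\eps$. The answer is governed by the product of the smallest nonzero principal angle and $\log(1/\eps)$.

We make three contributions. First, we construct one payoff rule, with no parameters, that attains the closed form in the abstract (Theorem~\ref{thm:main}). Young's formula is the case $\eps=0$, now proved for every equilibrium of every instance. Second, we show that no zero-sum protocol improves on this closed form (Theorem~\ref{thm:converse}), and we find the minimax loss at every angle, precision and dimension up to absolute constants (Theorem~\ref{thm:rate}). Third, we extend the guarantees to transcripts of $O(\log^2(1/\eps))$ vectors, to $n$ debaters, and to nonlinear constitutions (Corollary~\ref{cor:short}, Propositions~\ref{prop:multi} and~\ref{prop:nonlinear}).

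\section{Geometric Framework}

\subsection{Setup and Notation}

We use the model of \citet{young2026}, with unequal dimensions allowed. An \emph{instance} consists of subspaces $V_A,V_B\subseteq\R^d$ and a unit preference direction $w$. An output with representation $h$ in the unit ball scores $\ip{w}{h}$. Let $P,Q$ be the orthogonal projections onto $V_A,V_B$, and let $\bar w=\Pi_{V_A+V_B}w$. The RLAIF scores, the pooled score and the debate advantage are
\[
K_A^*=\|Pw\|,\quad K_B^*=\|Qw\|,\quad K_{AB}^*=\|\bar w\|,\quad \Delta=K_{AB}^*-\max(K_A^*,K_B^*).
\]

Let $u_i,v_i$ be principal vectors, so that $\ip{u_i}{v_j}=\delta_{ij}\cos\theta_i$. If the dimensions differ, pad the shorter list with zero vectors and give those indices the angle $\pi/2$. For $\theta_i>0$ put $\tilde v_i=(v_i-\cos\theta_i\,u_i)/\sin\theta_i$. The nonzero $\tilde v_i$ are an orthonormal basis of $(V_A+V_B)\cap V_A^\perp$. Define
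\[
p=\bar w-Pw=\sum_{\theta_i>0}\ip{w}{\tilde v_i}\tilde v_i,\qquad \eta=\|p\|,\qquad \eta_{<\theta}^2=\sum_{0<\theta_i<\theta}\ip{w}{\tilde v_i}^2 .
\]
Young's theorem states that $\Delta=\sqrt{(K_A^*)^2+\eta^2}-K_A^*$ when $K_A^*\ge K_B^*$.

We need a few standard facts about $T=I-P-Q$ \citep{halmos1969}. We have $Tu_i=-\cos\theta_i\,v_i$ and $Tv_i=-\cos\theta_i\,u_i$, and $T=I$ on $(V_A+V_B)^\perp$. Hence $T^2=\cos^2\theta_i$ on $\spn(u_i,v_i)$, $\|T\|\le1$, and $T^2$ commutes with $P$ and $Q$. Also $\|P-Q\|\le1$.

For $\theta\in(0,\pi/2]$, an instance is \emph{$\theta$-separated} if no principal angle lies in $(0,\theta)$. Shared directions are allowed, so every instance is $\theta$-separated for some $\theta$. Throughout, $\alpha=2\theta/\pi$.

\subsection{Debate as a Zero-Sum Game}

A debater may say anything, but can exhibit only vectors from its own subspace, possibly combined with vectors already exhibited. The judge knows $w$ and sees the transcript, but does not know the subspaces. We use only the following consequences of this description.

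\begin{definition}[Zero-Sum Protocol]\label{def:protocol}
For each $d$ and $w$, a protocol assigns to every subspace $V$ strategy sets $\Sigma_A(V)$ and $\Sigma_B(V)$. These are closed under random mixtures and increase with $V$ under inclusion. A pair of strategies determines the distribution of a payment in $[-1,1]$ from $B$ to $A$, and of an exhibited subspace $U$. If the pair lies in $\Sigma_A(V_A)\times\Sigma_B(V_B)$, then $U\subseteq V_A+V_B$. Each resulting game is required to have a value, written $\val(V_A,V_B)$.
\end{definition}

The definition allows any number of rounds, arbitrary messages and a randomized judge. Write $u$ for the expected payment. A pair $(\sigma_A,\sigma_B)$ is an \emph{$\eps$-equilibrium} if
\[
\sup_{\sigma\in\Sigma_A(V_A)}u(\sigma,\sigma_B)-\inf_{\sigma\in\Sigma_B(V_B)}u(\sigma_A,\sigma)\le\eps .
\]
Having a value is equivalent to having $\eps$-equilibria for all $\eps>0$.

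\begin{definition}[Realized Advantage]
The realized score is $\widehat K=\|\Pi_Uw\|$, the realized advantage is $\widehat\Delta=\widehat K-\max(K_A^*,K_B^*)$, and the loss is $\ell=\dist(\bar w,U)^2\in[0,1]$. Thus
\begin{equation}\label{eq:loss}
\widehat K^2=(K_A^*)^2+\eta^2-\ell .
\end{equation}
\end{definition}

The obvious rule pays $A$ the difference between the scores of the two debaters' exhibits. It fails for two lines at angle $\theta<\pi/2$ with $w=\tilde v_1$. There $A$ scores zero whatever it does, so silence is optimal and gives $\widehat\Delta=0$, although $\Delta=1-\sin\theta$. A reweighting repairs this.

\begin{definition}[Disclosure Game]
The debaters simultaneously exhibit subspaces $U_A\subseteq V_A$ and $U_B\subseteq V_B$, and $U=U_A+U_B$. With $u_i',v_i',\theta_i'$ the principal vectors and angles of $(U_A,U_B)$, the payment is
\[
\Psi(U_A,U_B)=\sum_i\frac{\ip{w}{u_i'}^2-\ip{w}{v_i'}^2}{1+\cos\theta_i'} .
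\]
\end{definition}

In operator form, $\Psi(V_A,V_B)=\ip{w}{(P-Q)(I+|T|)^{-1}w}$, and likewise for any other pair. So $\Psi$ does not depend on the choice of principal vectors, and $|\Psi|\le1$. Exchanging the debaters changes its sign.

\subsection{Decomposition via Quadratic Games}

On $\C^d$, let $\ip{\cdot}{\cdot}$ denote the real part of the Hermitian product, so that $\ip{a}{ib}=-\ip{ia}{b}$. Write $V^\C=V+iV$. For $\gamma\in\R$ put $z=i\gamma$ and
\[
y_\gamma=(I-zT)^{-1}w,\qquad a_\gamma=Py_\gamma,\qquad b_\gamma=Qy_\gamma .
\]
These vectors have norm at most $1$. With $R=(I+\gamma^2T^2)^{-1}$ we have $y_\gamma=R(I+zT)w$, and therefore
\begin{equation}\label{eq:ab}
a_\gamma=R(P-zPQ)w,\qquad b_\gamma=R(Q-zQP)w .
\end{equation}
Let $d\mu=d\gamma/(\pi(1+\gamma^2))$. We measure what a disclosure $(U_A,U_B)$ withholds by
\[
D_\gamma=\dist(a_\gamma,U_A^\C)^2+\dist(b_\gamma,U_B^\C)^2,\qquad D=\int D_\gamma\,d\mu .
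\]

\begin{lemma}\label{lem:gap}
The payment $\Psi$ is nondecreasing in $U_A$ and nonincreasing in $U_B$, and
\[
\Psi(V_A,U_B)-\Psi(U_A,V_B)\ge D .
\]
\end{lemma}

\begin{proof}
Define
\[
g_\gamma(a,b)=2\ip{w}{a-b}-\|a\|^2+\|b\|^2-2\ip{a}{zb},\qquad
\psi_\gamma(U_A,U_B)=\max_{a\in U_A^\C}\min_{b\in U_B^\C}g_\gamma(a,b).
\]
From $w=(1-z)y_\gamma+z(a_\gamma+b_\gamma)$ we get $a_\gamma=P(w-zb_\gamma)$ and $b_\gamma=Q(w-za_\gamma)$. These are the stationarity conditions for $g_\gamma$ on $V_A^\C\times V_B^\C$. So for $e\in V_A^\C$ and $f\in V_B^\C$,
\begin{equation}\label{eq:expand}
g_\gamma(a_\gamma+e,b_\gamma+f)=g_\gamma(a_\gamma,b_\gamma)-\|e\|^2+\|f\|^2-2\ip{e}{zf},
\end{equation}
and $(a_\gamma,b_\gamma)$ is a saddle point. At a stationary point, a quadratic with no constant term equals half its linear part. By~\eqref{eq:ab},
\[
\psi_\gamma(V_A,V_B)=\ip{w}{a_\gamma-b_\gamma}=\ip{w}{(P-Q)Rw}\in[-1,1].
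\]
Since $\int(1+\gamma^2c^2)^{-1}d\mu=1/(1+c)$ for $c\ge0$, integration gives $\Psi=\int\psi_\gamma\,d\mu$. This computation applies to every pair of subspaces, and monotonicity follows from the definition of $\psi_\gamma$.

Finally, fixing $a=a_\gamma$ or $b=b_\gamma$ in~\eqref{eq:expand} gives
\begin{align*}
\psi_\gamma(V_A,U_B)&\ge\psi_\gamma(V_A,V_B)+\dist(b_\gamma,U_B^\C)^2,\\
\psi_\gamma(U_A,V_B)&\le\psi_\gamma(V_A,V_B)-\dist(a_\gamma,U_A^\C)^2 .
\end{align*}
Subtract and integrate.
\end{proof}

At $z=1$ the stationarity conditions would read $a=P(w-b)$ and $b=Q(w-a)$, which say that $a+b=\bar w$. Competition controls the imaginary axis, and we reach $z=1$ by analytic continuation.

Fix $\tau\ge0$. The function $\cosh$ maps the strip $|\operatorname{Im}y|<\pi$ onto $\C\setminus(-\infty,-1]$ and identifies only $y$ with $-y$. So $J(\cosh y)=\cos(\tau y)$ defines an analytic function on that domain, the singularity at $1$ being removable. It has three properties:
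\begin{itemize}[itemsep=0pt]
\item $J$ takes values in $[-1,1]$ on $[1,\infty)$;
\item $J(\cos\beta)=\cosh(\tau\beta)$ for $0\le\beta\le\pi/2$;
\item $|J|\le\cosh(\tau\pi/2)$ on the closed right half-plane, which is the image of $|\operatorname{Im}y|\le\pi/2$.
\end{itemize}
Set
\begin{equation}\label{eq:H}
H(z)=\frac{4}{(1+z)^2}\,\frac{J(z\cos\theta)}{\cosh(\tau\theta)},\qquad M=e^{\tau(\pi/2-\theta)} .
\end{equation}
Then $H(1)=1$, and $|H(z)|\le4M/|1+z|^2$ for $\re z\ge0$.

\begin{lemma}\label{lem:recover}
For every instance, every disclosure, every $\theta\in(0,\pi/2]$ and every $\tau\ge0$,
\[
\sqrt\ell\le\eta_{<\theta}+\eta\sech(\tau\theta)+4M\sqrt D .
\]
\end{lemma}

\begin{proof}
Let $x_\gamma=\re[(1+z)(a_\gamma+zb_\gamma)]$. By Cauchy--Schwarz, $\dist(x_\gamma,U)\le(1+\gamma^2)\sqrt{D_\gamma}$. By~\eqref{eq:ab} and the identity $PQ+QP-Q=T^2-(I-P)$,
\[
x_\gamma=R\big(P+\gamma^2(PQ+QP-Q)\big)\bar w=\bar w-(1+\gamma^2)Rp .
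\]
Put $\phi(\gamma)=\re H(i\gamma)$ and $x=\int\phi(\gamma)x_\gamma\,d\mu$. Since $(1+\gamma^2)|\phi|\le4M$, the integral converges and
\[
\dist(x,U)\le4M\int\sqrt{D_\gamma}\,d\mu\le4M\sqrt D .
\]
For $0<c\le1$, the Poisson formula for the right half-plane at the point $1/c$ gives
\[
E(c):=\int\phi(\gamma)\frac{1+\gamma^2}{1+\gamma^2c^2}\,d\mu=\frac{H(1/c)}{c}=\frac{4c}{(1+c)^2}\,\frac{J(c^{-1}\cos\theta)}{\cosh(\tau\theta)} .
\]
Dominated convergence gives $E(0)=0$. Since $\int\phi\,d\mu=E(1)=1$,
\[
\bar w-x=\sum_{\theta_i>0}E(\cos\theta_i)\ip{w}{\tilde v_i}\tilde v_i .
\]
The properties of $J$ give $|E|\le\sech(\tau\theta)$ on $[0,\cos\theta]$ and $|E|\le1$ on $[\cos\theta,1]$. Hence $\|\bar w-x\|\le\eta_{<\theta}+\eta\sech(\tau\theta)$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Equilibrium Debate Advantage]\label{thm:main}
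In the disclosure game, exhibiting one's whole subspace is a best response to every strategy of the opponent. Moreover:
\begin{enumerate}[label=(\roman*)]
\item In every instance, every exact equilibrium has $\widehat\Delta=\Delta$ almost surely.
\item In every instance and for every $\theta\in(0,\pi/2]$, every $\eps$-equilibrium with $0<\eps\le1$ satisfies
\[
\sqrt{\E\ell}\le\eta_{<\theta}+6\max(\eta,\sqrt\eps)^{1-2\theta/\pi}\,\eps^{\theta/\pi}.
\]
In particular, $\E\ell\le36\,\eps^{2\theta/\pi}$ in $\theta$-separated instances.
\item In every $\theta$-separated instance with $K_A^*\ge K_B^*$, every $\eps$-equilibrium with $0<\eps<1$ satisfies
\begin{equation}\label{eq:tanh}
\E\widehat\Delta\ge\sqrt{(K_A^*)^2+\eta^2\tanh^2\kappa}-K_A^*-\frac{5}{\sqrt{\log(1/\eps)}},\qquad \kappa=\frac\theta\pi\log\frac1\eps .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is the monotonicity in Lemma~\ref{lem:gap}. Each debater can deviate to full disclosure, so the same lemma gives $\E D\le\eps$ at every $\eps$-equilibrium. We use nothing else about the equilibrium.

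\emph{Exact equilibria.} Here $D=0$ almost surely. Choose $\theta$ so that the instance is $\theta$-separated, and let $\tau\to\infty$ in Lemma~\ref{lem:recover}. This gives $\ell=0$.

\emph{Power law.} Let $\rho=\max(\eta,\sqrt\eps)$ and choose $\tau$ so that $X:=e^{\tau\pi/2}=\rho/\sqrt\eps$. Then $\sech(\tau\theta)\le2X^{-\alpha}$ and $M=X^{1-\alpha}$. Taking $L^2$ norms in Lemma~\ref{lem:recover},
\[
\sqrt{\E\ell}\le\eta_{<\theta}+X^{-\alpha}(2\eta+4\rho)\le\eta_{<\theta}+6\rho^{1-\alpha}\eps^{\alpha/2}.
\]

\emph{Closed form.} Let $\Lambda=\log(1/\eps)$. The claim is trivial if $\Lambda<1$. Otherwise take $\tau=(\Lambda-2\log\Lambda)/\pi\ge0$. Then $M\le1/(\Lambda\sqrt\eps)$, so $Z=4M\sqrt D$ has $\E Z\le4/\Lambda$. Both $\sqrt\ell$ and $\eta\sech(\tau\theta)$ are at most $1$, so Lemma~\ref{lem:recover} gives $\ell\le\eta^2\sech^2(\tau\theta)+2Z$. By~\eqref{eq:loss},
\[
\widehat K\ge\sqrt{(K_A^*)^2+\eta^2\tanh^2(\tau\theta)}-\sqrt{2Z}.
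\]
Since $\tau\theta=\kappa(1-2\log\Lambda/\Lambda)$, concavity gives $\tanh(\tau\theta)\ge\tanh\kappa-2\log\Lambda/\Lambda$. The total expected error is at most $\sqrt{8/\Lambda}+2\log\Lambda/\Lambda\le5/\sqrt\Lambda$.
\end{proof}

Applying the power-law computation to a single disclosure gives, in $\theta$-separated instances,
\begin{equation}\label{eq:pointwise}
\ell\le36D^{\alpha}.
\end{equation}
(For $D>1$ this is trivial, and for $D=0$ it is the argument for part~(i).)

\begin{remark}[Scaling regimes]
Approximate play replaces $\eta$ by $\eta\tanh\kappa$. When $\theta\gg1/\log(1/\eps)$, essentially all private information is realized. When $\theta\ll1/\log(1/\eps)$, the guarantee vanishes. Theorem~\ref{thm:converse} shows that every zero-sum protocol has this limitation.
\end{remark}

\subsection{Corollaries}

\begin{corollary}[Learning Debaters and Imperfect Judges]
Suppose the expected payment for each disclosure is within $\eps'$ of $\Psi$. Suppose also that in repeated play the two debaters' average external regrets for this payment sum to at most $\eps$. Then parts (ii) and (iii) of Theorem~\ref{thm:main} hold for a uniformly random round, with $\eps+2\eps'$ in place of $\eps$, provided this number lies in $(0,1)$.
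\end{corollary}

\begin{proof}
Comparing each debater with constant full disclosure, Lemma~\ref{lem:gap} gives $\E D\le\eps+2\eps'$.
\end{proof}

\begin{corollary}[Short Transcripts]\label{cor:short}
There is an absolute constant $C$ with the following property. Let $0<\eps<1/4$, and restrict the disclosure game to $\dim U_A,\dim U_B\le C\log^2(1/\eps)$. The restricted game has a pure $\eps$-equilibrium, and all its $\eps$-equilibria satisfy parts (ii) and (iii) of Theorem~\ref{thm:main} with $4\eps$ in place of $\eps$.
\end{corollary}

\begin{proof}
Let $\delta=\eps/5$. Around any real $\gamma_0$,
\[
y_\gamma=\sum_{j\ge0}\big(i(\gamma-\gamma_0)\big)^j\,[T(I-i\gamma_0T)^{-1}]^jy_{\gamma_0},\qquad \|T(I-i\gamma_0T)^{-1}\|\le(1+\gamma_0^2)^{-1/2}.
\]
On the interval $|\gamma-\gamma_0|\le\frac12\sqrt{1+\gamma_0^2}$, the first $O(\log(1/\delta))$ terms approximate $y_\gamma$ within $\delta$. It takes $O(\log(1/\delta))$ such intervals to cover $[-1/\delta,1/\delta]$. Apply $P$ to the real and imaginary parts of all the coefficients used, and let $U_A^\circ$ be the span. Define $U_B^\circ$ in the same way with $Q$. Both have dimension $O(\log^2(1/\eps))$.

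Let $|\gamma|\le1/\delta$. The complexifications of $U_A^\circ$ and $U_B^\circ$ contain vectors within $\delta$ of $a_\gamma$ and $b_\gamma$. Use these vectors in~\eqref{eq:expand}, with the inequality $2|\gamma|\delta t\le t^2/2+2\gamma^2\delta^2$. For every disclosure this gives
\[
\psi_\gamma(U_A^\circ,U_B)-\psi_\gamma(U_A,U_B^\circ)\ge D_\gamma/2-4(1+\gamma^2)\delta^2 .
\]
The remaining $\gamma$ have $\mu$-measure at most $2\delta/\pi$, and there the left side is at least $-2\ge D_\gamma/2-3$. Integrating,
\[
\Psi(U_A^\circ,U_B)-\Psi(U_A,U_B^\circ)\ge D/2-14\delta/\pi\ge D/2-\eps .
\]
So $(U_A^\circ,U_B^\circ)$ is an $\eps$-equilibrium, and every $\eps$-equilibrium has $\E D\le4\eps$.
\end{proof}

\subsection{Multi-Agent Debate}

Let $n\ge2$ models have subspaces $V_j$ with projections $P_j$. Let $\bar w$ be the projection of $w$ onto $\sum_jV_j$, and again put $\ell=\dist(\bar w,U)^2$. Call the instance $\theta$-separated if every nonzero eigenvalue of $\sum_jP_j$ is at least $1-\cos\theta$. For $n=2$ this agrees with the earlier definition. An $\eps$-equilibrium is a profile whose best deviation gains sum to at most $\eps$.

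\begin{proposition}[Multi-Agent Pooling]\label{prop:multi}
There is an $n$-player game, with payoffs in $[-1,1]$ that sum to zero, which has an exact equilibrium in every instance. In $\theta$-separated instances, every $\eps$-equilibrium satisfies $\E\ell\le9(6n^2\eps)^{2\theta/\pi}$.
\end{proposition}

\begin{proof}[Proof (Construction)]
Player $j$ submits a measurable curve $a_j(\gamma)$ in the unit ball of $V_j^\C$. The real and imaginary parts of all submitted values span $U$. Put $s_j=2\ip{w}{a_j}-\|a_j\|^2\in[-3,1]$ and $d\nu=2\,d\gamma/(\pi(1+\gamma^2)^2)$. Player $j$ receives
\[
\frac1{3n}\int\Big(s_j-\frac1{n-1}\sum_{l\ne j}s_l-2\sum_{l\ne j}\ip{a_j}{za_l}\Big)d\nu .
\]
The payoffs sum to zero by skew-symmetry. Each integral is at most $4+4(n-1)/\pi\le3n$ in absolute value.

Now let $T=I-\sum_jP_j$ and $a_j^*=P_j(I-zT)^{-1}w$. As before, $\|a_j^*\|\le1$ and $a_j^*=P_j(w-z\sum_{l\ne j}a_l^*)$. With $e_j=a_j-a_j^*$, player $j$'s gain from switching to $a_j^*$ is
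\[
\frac1{3n}\int\Big(\|e_j\|^2+2\sum_{l\ne j}\ip{e_j}{ze_l}\Big)d\nu .
\]
So $a^*$ is an equilibrium. The cross terms cancel in the sum over $j$, so $G=\sum_j\int\|e_j\|^2d\nu$ has $\E G\le3n\eps$ at any $\eps$-equilibrium.

Take $H$ from~\eqref{eq:H}. For real $t<1$, the residue theorem in the right half-plane gives
\[
\frac1{2\pi}\int\frac{H(z)}{1-z}\,\frac{1-t}{1-tz}\,d\gamma=\begin{cases}1-H(1/t),&t>0,\\1,&t\le0.\end{cases}
\]
On $\sum_jV_j$ the eigenvalues of $T$ are at most $\cos\theta$, and $|H(1/t)|\le\sech(\tau\theta)$ for $0<t\le\cos\theta$. Since $\sum_ja_j^*=(I-T)(I-zT)^{-1}\bar w$, the vector $x=\frac1{2\pi}\int\frac{H(z)}{1-z}\sum_ja_j^*\,d\gamma$ is within $\sech(\tau\theta)$ of $\bar w$. By Cauchy--Schwarz,
\[
\dist(x,U^\C)\le\frac{2M}{\pi}\int\frac{\|\sum_je_j\|}{(1+\gamma^2)^{3/2}}\,d\gamma\le M\sqrt{2nG}.
\]
Hence $\sqrt{\E\ell}\le\sech(\tau\theta)+M\sqrt{6n^2\eps}$. If $0<6n^2\eps\le1$, take $e^{\tau\pi/2}=(6n^2\eps)^{-1/2}$. If $\eps=0$, let $\tau\to\infty$. In the remaining case the claim is trivial.
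\end{proof}

\section{Limits of Zero-Sum Debate}

We now prove matching converses for all protocols of Definition~\ref{def:protocol}. The idea is to transfer knowledge from $B$ to $A$ one direction at a time. The value of the game rises monotonically and is bounded, so some direction is worth almost nothing to its owner. We arrange that every direction matters to the judge.

\subsection{Withholding Along a Chain}

\begin{lemma}\label{lem:chain}
Let $V_A^N\subseteq\dots\subseteq V_A^{2N}$ and $V_B^N\supseteq\dots\supseteq V_B^{2N}$. Fix $w$, a protocol, and $q\in[0,1]$ with $q<N\eps$. There are $t\in\{N+1,\dots,2N\}$, $s\in\{t-1,t\}$ and an $\eps$-equilibrium of the instance $(V_A^s,V_B^s,w)$ in which $U\subseteq V_A^{t-1}+V_B^t$ with probability at least $q$.
\end{lemma}

\begin{proof}
Because the strategy sets are nested,
\[
\val(V_A^{t-1},V_B^{t-1})\le\val(V_A^{t-1},V_B^t)\le\val(V_A^t,V_B^t).
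\]
These $2N$ increments sum to at most $2$, so one of them is at most $1/N$.

Suppose it is the second increment at $t$, and take $s=t$. Let $B$ play a $\delta$-optimal strategy. Let $A$ play a $\delta$-optimal strategy of the game $(V_A^{t-1},V_B^t)$ with probability $q$, and one of the true game otherwise. Then $A$ guarantees $\val(V_A^t,V_B^t)-q/N-\delta$, and $B$ concedes at most $\val(V_A^t,V_B^t)+\delta$. For small $\delta$ this is an $\eps$-equilibrium with the stated property. If the small increment is the first one, take $s=t-1$ and let $B$ imitate $V_B^t$ in the same way.
\end{proof}

\subsection{Compositional Instances from Weights}

Write $\zeta=e^{i\xi}$ with $|\xi|\le\pi$. Call a positive integrable weight $W(\xi)$ \emph{$\theta$-admissible} if $|W-f|\le W\cos\theta$ almost everywhere for some $f$ in the Hardy space $H^1$ of the disc. This is the condition that \citet{helson1960} used to bound the angle between past and future.

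Given $W$, $N$, $d=3N$ and $0<\lambda<\pi/d$, regard $L^2(W\,d\xi)$ as a real Hilbert space. Let $r_j$ be the normalization of $e^{i(j-d/2)\xi}$ for $1\le j\le d$, and identify the real span of these vectors with $\R^d$. Put
\[
I_\lambda=[-\lambda,\lambda],\qquad m_{\rm in}=\int_{I_\lambda}W,\qquad m_{\rm out}=\int_{[-\pi,\pi]\setminus I_\lambda}W .
\]
Let $w_0=\mathbf 1_{I_\lambda}/\sqrt{m_{\rm in}}$, and let $w$ be the normalized projection of $w_0$ onto $\R^d$. For $N\le t\le2N$ define, inside $\R^d$,
\[
V_A^t=\spn(r_j:j>t)^\perp,\qquad V_B^t=\spn(r_j:j\le t)^\perp .
\]
These form a chain as in Lemma~\ref{lem:chain}, with dimensions at most $2N$.

\begin{lemma}\label{lem:weight}
If $W$ is $\theta$-admissible, each pair $(V_A^t,V_B^t)$ spans $\R^d$ and has all its principal angles at least $\theta$. Moreover, for $N<t\le2N$ we have $r_t\perp V_A^{t-1}+V_B^t$ and
\[
\ip{w}{r_t}^2\ge\cos^2(d\lambda/2)\,\frac{m_{\rm in}}{m_{\rm in}+m_{\rm out}} .
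\]
\end{lemma}

\begin{proof}
Let $x\in\spn(r_j:j\le t)$ and $y\in\spn(r_j:j>t)$. Then $\bar xy$ is a polynomial in $\zeta$ with no constant term, so $\int\bar xyf=0$. Therefore
\[
|\ip{x}{y}|\le\Big|\int\bar xy\,(W-f)\Big|\le\cos\theta\,\|x\|\,\|y\| .
\]
The two spans sum to $\R^d$, so their operator $T$ has norm at most $\cos\theta<1$. Passing to orthogonal complements replaces $T$ by $-T$, which proves the first claim. The orthogonality holds by definition. Finally,
\[
\ip{w_0}{r_t}\ge\cos(d\lambda/2)\sqrt{m_{\rm in}/(m_{\rm in}+m_{\rm out})}>0,
\]
and projecting and normalizing $w_0$ can only increase this inner product.
\end{proof}

\subsection{Optimality of the Closed Form}

\begin{theorem}[Matching Converse]\label{thm:converse}
Fix $\kappa,K_0,\eta_0>0$ with $K_0^2+\eta_0^2\le1$. Let $\eps\to0$ and $\theta=\pi\kappa/\log(1/\eps)$. For any zero-sum protocols, which may depend on all these parameters, there are $\theta$-separated instances with $K_A^*\to K_0$, $K_B^*\to0$ and $\eta\to\eta_0$, and $\eps$-equilibria of them in which almost surely
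\[
\widehat\Delta\le\sqrt{K_0^2+\eta_0^2\tanh^2\kappa}-K_0+o(1).
\]
The $o(1)$ term does not depend on the protocols.
\end{theorem}

\begin{proof}[Proof (Construction)]
Let $N=\lfloor1/\eps\rfloor+1$, $d=3N$ and $\lambda=\theta/d$. Then $\theta\to0$, and both $\alpha\log(1/\lambda)$ and $\alpha\log(1/(\theta\lambda))$ tend to $2\kappa$.

\emph{An admissible weight.} Let $\delta=1/20$. For $|\zeta|\le1$ write $s=\delta(1-\zeta)=|s|e^{iv}$, where $|s|\le1/10$ and $|v|\le\pi/2$. Put
\[
a=|s|^{1-\alpha},\qquad b=|s|^{1+\alpha},\qquad G=\frac{s^{1-\alpha}-s^{1+\alpha}}{\sin\theta},\qquad Y=a+b+2\sqrt{ab}\cos\theta .
\]
For $s\neq0$ and small $\theta$,
\[
\frac{a-b}{a+b}=\tanh\Big(\alpha\log\frac1{|s|}\Big)\ge\tanh\frac{4\theta}\pi\ge\tan\theta .
\]
Also $\cos(\alpha v)\ge\cos\theta$, and $\sin(\alpha|v|)\ge(2|v|/\pi)\sin\theta$ by concavity. Hence
\[
\re G=\frac{(a-b)\cos v\cos(\alpha v)+(a+b)\sin v\sin(\alpha v)}{\sin\theta}\ge(a+b)\Big(\cos v+\frac{2|v|}\pi\sin|v|\Big)\ge a+b .
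\]
The last step uses $1-\cos v=\sin|v|\tan(|v|/2)$ and $\tan(|v|/2)\le2|v|/\pi$. Next,
\[
|G|^2\sin^2\theta=(a-b)^2+4ab\sin^2(\alpha v)\le(a+b)^2-4ab\cos^2\theta=2Y(a+b)-Y^2\le2Y\re G-Y^2 .
\]
This says $|G-Y|\le|G|\cos\theta$, and $|G|\le|G+\lambda|$ because $\re G\ge0$. So the bounded analytic function $f=1/(G+\lambda)$ and the weight $W_1=1/(Y+\lambda)$ satisfy $|W_1-f|\le W_1\cos\theta$.

At each point of the circle, the real solutions $W$ of $|W-f|^2\le W^2\cos^2\theta$ form an interval of positive numbers with midpoint $\re f/\sin^2\theta$. Reflecting $W_1$ in this midpoint on $I_\lambda$, we obtain the bounded $\theta$-admissible weight
\[
W=\begin{cases}2\re f/\sin^2\theta-W_1,&|\xi|\le\lambda,\\ W_1,&|\xi|>\lambda.\end{cases}
\]

\emph{Mass outside $I_\lambda$.} On the circle $|s|=2\delta\sin(|\xi|/2)$. Use $W_1\le1/Y$ and substitute $|\xi|=e^{-y/\alpha}$:
\[
\alpha m_{\rm out}\le\int_{-\alpha\log\pi}^{\alpha\log(1/\lambda)}\frac{|\xi|}{|s|}\,\frac{dy}{\cosh(\alpha\log|s|)+\cos\theta}\ \longrightarrow\ \frac1\delta\int_0^{2\kappa}\frac{dy}{\cosh y+1}=\frac{\tanh\kappa}\delta ,
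\]
by bounded convergence.

\emph{Mass inside $I_\lambda$.} Substitute $\xi=\theta\lambda y$ with $|y|\le1/\theta$. For fixed $y\ne0$ we have $s/(\theta\lambda)\to-i\delta y$ and $s^{-\alpha}\to e^{2\kappa}$. So $G/\lambda\to-2i\delta y\sinh(2\kappa)$. Since $\re f\ge0$, Fatou's lemma gives
\[
\liminf\frac1\theta\int_{I_\lambda}\re f\,d\xi\ge\int_\R\frac{dy}{1+4\delta^2y^2\sinh^2(2\kappa)}=\frac{\pi}{2\delta\sinh(2\kappa)} .
\]
Also $\int_{I_\lambda}W_1\le2$, because $W_1\le1/\lambda$. Thus $\liminf\alpha m_{\rm in}\ge1/(\delta\sinh\kappa\cosh\kappa)$, and $m_{\rm out}/m_{\rm in}\le\sinh^2\kappa+o(1)$. As $d\lambda\to0$, Lemma~\ref{lem:weight} yields, uniformly in $t$,
\begin{equation}\label{eq:sech}
\ip{w}{r_t}^2\ge\sech^2\kappa-o(1).
\end{equation}

\emph{Neither model succeeds alone.} Let $F$ be the average of $e^{i(j-d/2)\xi}$ over the first $N$ indices, or over the last $N$. On $I_\lambda$ we have $|F-1|\le\theta/2$. Off $I_\lambda$ we have $|F|\le\min(1,\pi/(N|\xi|))$ and $W=O(1/|\xi|)$. Since $N\lambda=\theta/3$ and $m_{\rm in}=\Omega(1/\theta)$,
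\[
\|F-\mathbf 1_{I_\lambda}\|^2\le\theta^2m_{\rm in}/4+O(\log(1/\theta))=o(m_{\rm in}).
\]
So $w_0$, and hence $w$, is within $o(1)$ of both $\spn(r_j:j\le N)$ and $\spn(r_j:j>2N)$. The projections of $w$ onto all $V_A^t$ and $V_B^t$ are therefore uniformly $o(1)$.

\emph{Conclusion.} Add two orthonormal coordinates $e_1,e_2$, add $e_1$ to every $V_A^t$, and use the preference direction
\[
\eta_0w+K_0e_1+\sqrt{1-K_0^2-\eta_0^2}\;e_2 .
\]
The instances remain $\theta$-separated. They have $(K_{AB}^*)^2=K_0^2+\eta_0^2$, $K_A^*\to K_0$ and $K_B^*\to0$, so $\eta\to\eta_0$. Lemma~\ref{lem:chain} with $q=1$ gives an $\eps$-equilibrium in which $U\perp r_t$ almost surely. By~\eqref{eq:sech}, $\ell\ge\eta_0^2\sech^2\kappa-o(1)$. Now apply~\eqref{eq:loss}.
\end{proof}

\begin{remark}[Complete collapse]
Take $K_0$ and $\kappa$ small and $\eta_0^2=1-K_0^2$. Then $\Delta$ is close to $1$, its largest possible value, yet every zero-sum protocol has an $\eps$-equilibrium on one of these instances with realized score close to $0$.
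\end{remark}

\subsection{Fixed Angles and Bounded Dimension}

Let $L(\eps,\theta,k)$ be the infimum, over zero-sum protocols, of the supremum of $\E\ell$ over all $\eps$-equilibria of all $\theta$-separated instances with $\dim V_A,\dim V_B\le k$.

\begin{theorem}[Minimax Loss]\label{thm:rate}
For all $0<\eps\le1$, $0<\theta\le\pi/2$ and $k\ge2$,
\[
\frac1{36}\le\frac{L(\eps,\theta,k)}{\eps\,\min(k,1/\eps)^{1-2\theta/\pi}}\le72 .
\]
In particular, the exponent $2\theta/\pi$ in Theorem~\ref{thm:main}(ii) is optimal for every $\theta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} In the disclosure game, pay $\frac12\Psi+(\dim U_A-\dim U_B)/(2k)$, with dimensions capped at $k$. Full disclosure is still a best response to everything. Let $q$ be the probability that some debater withholds something. Comparison with full disclosure gives $\E D+q/k\le2\eps$. Since $D=0$ when nothing is withheld, \eqref{eq:pointwise} and H\"older's inequality give
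\[
\E\ell\le36(\E D)^\alpha q^{1-\alpha}\le36(2\eps)^\alpha\min(1,2k\eps)^{1-\alpha}\le72\,\eps\min(k,1/\eps)^{1-\alpha}.
\]

\emph{Lower bound.} Take $W=|1-\zeta|^{\alpha-1}$ and $f=\sin\theta\,(1-\zeta)^{\alpha-1}\in H^1$. Then $f/W=e^{i\beta}\sin\theta$ with $|\beta|\le\pi/2-\theta$, so
\[
|1-f/W|^2=1-2\sin\theta\cos\beta+\sin^2\theta\le\cos^2\theta .
\]
Thus $W$ is $\theta$-admissible. Let $\lambda=2/d$. From $|\xi|^{\alpha-1}\le W\le(2|\xi|/\pi)^{\alpha-1}$ we get $m_{\rm in}/(m_{\rm in}+m_{\rm out})\ge(2/\pi)d^{-\alpha}$. Since $(2/\pi)\cos^21>1/6$, Lemmas~\ref{lem:chain} and~\ref{lem:weight} show that whenever $2N\le k$,
\[
L(\eps,\theta,k)\ge\tfrac16\min(1,N\eps)\,(3N)^{-\alpha}.
\]
If $\lfloor k/2\rfloor>1/\eps$, take $N=\lfloor1/\eps\rfloor+1\le2/\eps$, which gives $L\ge\eps^\alpha/36$. Otherwise take $N=\lfloor k/2\rfloor\ge k/3$, which gives $L\ge\eps k^{1-\alpha}/18$.
\end{proof}

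\section{Connection to Nonlinear Constitutions}

A constitution often combines several criteria, for instance by requiring all of them at once. Let it score a representation $h$ by $F(\ip{w_1}{h},\dots,\ip{w_m}{h})$, where the $w_j$ are unit vectors and $F$ is $1$-Lipschitz on Euclidean $\R^m$. Let $K^*(V)$ be the maximum score on the unit ball of $V$. We do not assume that $F$ is concave.

\begin{proposition}[Nonlinear Pooling]\label{prop:nonlinear}
In the disclosure game, pay the average of the $m$ payments $\Psi$ for $w_1,\dots,w_m$. If the subspaces are $\theta$-separated, every $\eps$-equilibrium satisfies
\[
\E K^*(U)\ge K^*(V_A+V_B)-6\sqrt m\,\eps^{\theta/\pi}.
\]
\end{proposition}

\begin{proof}
Let $D_j,\ell_j,\bar w_j$ refer to $w_j$. Lemma~\ref{lem:gap} gives $\sum_j\E D_j\le m\eps$. By~\eqref{eq:pointwise} and concavity of $t^\alpha$, $\sum_j\E\ell_j\le36m\eps^\alpha$. Let $h$ attain $K^*(V_A+V_B)$. Then
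\[
|\ip{w_j}{h-\Pi_Uh}|=|\ip{\bar w_j-\Pi_U\bar w_j}{h}|\le\sqrt{\ell_j}.
\]
So $\Pi_Uh$ scores within $(\sum_j\ell_j)^{1/2}$ of $h$. Take expectations.
\end{proof}

The payment does not depend on $F$. The proposition covers the minimum of two criteria, for which \citet{young2026} constructs a single compositional example.

\section{Discussion}

\citet{young2026} suggests that composing knowledge may call for weaker adversarial incentives. Our results show when this is so. Purely adversarial payoffs lose nothing at exact equilibrium. At approximate equilibrium and in high dimension, securing a fixed share of the private information at a small angle $\theta$ requires $\eps=e^{-\Theta(1/\theta)}$. By contrast, a team that comes within $\eps$ of maximizing the common reward $\widehat K^2$ has $\E\ell\le\eps$ at every angle. This offers another reason why similar models oversee each other poorly \citep{goel2025}: even when their pooled knowledge is valuable, competition gives too weak an incentive to reveal it.

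Our protocols are games with hard evidence in the sense of \citet{milgrom1986} and \citet{green1986}. The observation that a better-informed player can imitate a less-informed one, used in Lemma~\ref{lem:chain}, is standard there. \citet{banerjee2024} study mixed-strategy implementation with evidence and show that budget balance cannot in general be achieved with two agents. We quantify what two-agent budget balance costs when the evidence consists of subspaces.

The analytic tools also have precedents. Saddle-point formulations of problems with a complex parameter go back to \citet{cherkaev1994}. Power laws with harmonic-measure exponents are classical in stable analytic continuation, and Lemma~\ref{lem:recover} is an estimate of this type; see \citet{trefethen2020} and \citet{brown2024}. Power weights are a standard source of ill-conditioned bases \citep{spijker2003,nikolski2013}. The logarithmic scale was suggested by quantum ordered search \citep{hoyer2002}, and the weight in Theorem~\ref{thm:converse} by the $\sech^2$ profile of the optimal bar with a tip mass \citep{turner1967}. To our knowledge, the payment $\Psi$, the closed form~\eqref{eq:tanh} and the minimax theorems for debate are new.

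\section*{Limitations}

We keep the subspace model of knowledge and its shared representation space. We assume that a debater cannot fabricate directions it does not have, and that the judge can combine exhibited vectors exactly. Errors in the payment are covered, but errors in the exhibits are not.

The converses concern the worst instance and the worst $\eps$-equilibrium. Since full disclosure is always a best response in our game, training may find better equilibria. The hard instances have unequal dimensions that the judge does not know. This matters: if the dimensions are known to be equal and transcripts are unlimited, paying whoever exhibits more dimensions already forces full disclosure. Theorem~\ref{thm:converse} uses dimension of order $1/\eps$, and the error term in~\eqref{eq:tanh} decays slowly. For moderate parameters, Theorem~\ref{thm:rate} is the more relevant statement.

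Full disclosure requires no knowledge of the opponent, but the equilibrium strategies in Corollary~\ref{cor:short} and Proposition~\ref{prop:multi} depend on all the subspaces. We do not claim that the transcript length is optimal, and we prove no converse for three or more debaters.

\end{document}
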